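# Limits of FNNC: Enforcing Equalized Odds through One Batch Average

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to train a fair classifier is to compute a statistic on each mini-batch and constrain its average with a single Lagrange multiplier. This is the design of FNNC, due to Padala and Gujar. We ask how far it can be improved by changing the statistic. Given $B$ independent batches of size $S$, the constraint should accept a classifier whose Equalized Odds violation is at most a fixed $\epsilon\in(0,1/8]$, and reject one whose violation is at least $\epsilon+\gamma$.

As $\gamma\sqrt S\to0$, we prove that every real-valued statistic needs
$$\log B\ \ge\ \Big(\frac{16G}{\pi^3}-o(1)\Big)\log^2\frac1{\gamma\sqrt S},$$
where $G$ is Catalan's constant. We construct a bounded statistic that attains this exponent whenever $S$ grows faster than $\log(1/(\gamma\sqrt S))$. In the same regime, two separately constrained averages need only $O(1/(\gamma^2S))$ batches. Thus a single multiplier turns a polynomial requirement into a quasi-polynomial one.

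## 1 Introduction

Classifiers that inform decisions about people are often required to treat protected groups alike. A common requirement is *Equalized Odds* (EO) [Hardt et al., 2016], under which the groups must have similar false-positive rates and similar false-negative rates. This is a property of a population, whereas a neural network sees one mini-batch at a time.

FNNC [Padala and Gujar, 2020] measures the violation inside each batch, averages it over batches, and attaches one multiplier to the average. Its authors bound the distance between this average and its expectation by roughly $B^{-1/2}$. They also point out that small batches estimate the violation poorly, and they leave open how to balance $S$ against $B$.

The estimation error matters because it does not average out. However many batches are used, FNNC's statistic cannot resolve the violation more finely than order $S^{-1/2}$. It is natural to look for a debiased statistic that restores the full-sample precision $(SB)^{-1/2}$. Such a statistic exists for one gap between two rates. EO involves two gaps, so its feasible region has corners. We show that a corner defeats every choice of statistic, and we compute by how much.

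*Our Contribution:* Fix $\epsilon\in(0,1/8]$, assume independent batches, and put $T=\log(1/(\gamma\sqrt S))$. i) We prove that any single average needs $\exp((16G/\pi^3-o(1))T^2)$ batches as $T\to\infty$, for every batch size (Theorem 1). ii) We construct a matching statistic when $S/T\to\infty$, with a guarantee that is uniform over classes of finite covering number (Theorem 2). iii) We compare this optimum with FNNC's statistic and with two averages (Theorem 3). iv) We extend the lower bound to FNNC's Demographic Parity constraint for three or more equally represented groups (Appendix D).

## 2 Related Work

Three lines of work are close to ours.

i) The first concerns fair training. Agarwal et al. [2018] give each linear constraint its own multiplier, which avoids our lower bound. Lowy et al. [2021] and Rychener et al. [2022] address mini-batch bias through fairness penalties that admit unbiased stochastic gradients. We keep the EO constraint fixed and optimize over all batch statistics.

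ii) The second concerns inference at a corner. Lehmann [1952] showed that, in regular models, the hypothesis $\theta_1\le0,\ \theta_2\le0$ has no nontrivial unbiased test. Hirano and Porter [2012] rule out locally asymptotically unbiased estimation of nondifferentiable functionals. McCormack [2025] relates unbiased tests to separating polynomials. These results concern existence. We separate the hypotheses by a small gap and find the exponent at which the best signal vanishes.

iii) The third, which is technically the closest, concerns polynomials whose sign is the intersection of two halfspaces. Beigel et al. [1995] construct them by rational approximation. For two majorities on $n$ bits, Sherstov [2009] proves that logarithmic degree is necessary, and Bun et al. [2019] prove the sign-rank bound $n^{\Omega(\log n)}$. A squared logarithm thus already appears in the Boolean setting, up to constant factors. We determine the leading constant in our setting, and our lower bound places no restriction on the degree or range of the statistic.

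Our proofs borrow several tools. The lower bound uses an inequality of Passare and Rullgård [2004]. Our extremal function is, up to normalization, the surface tension of domino tilings [Cohn et al., 2001; Kenyon et al., 2006]. The coefficient signs in our construction are those used to patchwork Harnack curves [Itenberg and Viro, 1996]. Lemma 6 is an instance of the positivity of Gaussian-smoothed Wigner functions [Cartwright, 1976], which we verify directly.

## 3 Preliminaries and Background

A sample has features $X$, a protected attribute $A\in\{0,1\}$ and a label $Y\in\{0,1\}$. A classifier outputs $h(X)\in[0,1]$. We fix $\epsilon\in(0,1/8]$ throughout. Positive constants $c,C$ may depend on $\epsilon$, and logarithms are natural.

**Definition 1 (EO violation).** Let
$$\Delta_y=\mathbb E[h(X)\mid A=1,Y=y]-\mathbb E[h(X)\mid A=0,Y=y].$$
The violation is $\mathrm{EO}(h)=\max(|D_1|,|D_2|)$, where either $(D_1,D_2)=(\Delta_0,\Delta_1)$ or $(D_1,D_2)=(\Delta_0+\Delta_1,\Delta_0-\Delta_1)$.

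The two choices give $\max(|\Delta_0|,|\Delta_1|)$ and $|\Delta_0|+|\Delta_1|$. FNNC uses both forms, and our results hold for both.

**Definition 2 (Batch statistic).** A batch of size $S=4s$ contains $s$ independent samples from each of the four cells $(A,Y)$. We write $Z\in[0,1]^S$ for its predictions, listed by cell. A batch statistic is any measurable $g:[0,1]^S\to\mathbb R$.

FNNC's statistic replaces each expectation in Definition 1 by a batch mean. Its printed formulas differ from this by a factor $1/2$ on our batches, which can be absorbed into the threshold. Appendix D treats unstratified batches.

### Problem Framework

Given independent batches $Z^{(1)},\dots,Z^{(B)}$ and an empirical loss $\hat l$, consider the program
$$\boxed{\ \min_{h\in\mathcal H}\ \hat l(h)\quad\text{s.t.}\quad\frac1B\sum_{l=1}^B g(Z^{(l)})\le\tau\ }\tag{1}$$
The designer may choose $g$ and $\tau$ knowing $\epsilon,\gamma,S$ and $B$.

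**Definition 3 (Slack).** The constraint in (1) has slack $\gamma>0$ if, for every data distribution and every classifier $h$:

- it holds with probability at least $2/3$ when $\mathrm{EO}(h)\le\epsilon$;
- it fails with probability at least $2/3$ when $\mathrm{EO}(h)\ge\epsilon+\gamma$.

The first condition keeps fair classifiers available to the learner, and the second excludes unfair ones. We write
$$T=\log\frac1{\gamma\sqrt S},\qquad G=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2},\qquad\kappa=\frac{8G}{\pi^3}=0.2363\ldots$$

## 4 Batch Statistics and Their Limits

In this section, we state the two bounds and explain the constant. The proofs are in Appendices A and B.

### 4.1 Lower Bound

**Theorem 1.** *For every batch size $S$, if a constraint of the form (1) has slack $\gamma$ and $T\ge2$, then*
$$\log B\ \ge\ 2\kappa T^2-CT\log T .$$

The hard instance has one binary feature and one fixed classifier, so the capacity of the network plays no part.

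We first extract from the constraint a polynomial in the two gaps. Outside narrow strips, it is negative in one quadrant at the corner and positive in the other three. This pattern forces complex zeros at every pair of scales. As a result, the average of its log-modulus over tori is a convex function with Hessian determinant at least $\pi^{-2}$. The number $\kappa$ is the depth of the shallowest such function on $[-1,1]^2$.

### 4.2 An Optimal Statistic

**Theorem 2.** *For every $\eta>0$ there is $C_0=C_0(\epsilon,\eta)$ with the following property. Suppose $T\ge C_0$ and $S\ge C_0T$, and let $\delta=e^{-(\kappa+\eta)T^2}$. There is a statistic $g:[0,1]^S\to[-1,1]$, affine in each prediction, such that*
$$\mathrm{EO}(h)\le\epsilon\ \Rightarrow\ \mathbb Eg\le-\delta,\qquad\quad\mathrm{EO}(h)\ge\epsilon+\gamma\ \Rightarrow\ \mathbb Eg\ge0 .$$
*With $\tau=-\delta/2$, it has slack $\gamma$ for all $B\ge9\delta^{-2}$.*

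*Moreover, let $\mathcal N_\infty$ denote the sup-norm covering number, and suppose*
$$B\ge32\,\delta^{-2}\log\big(6\,\mathcal N_\infty(\mathcal H,\delta/(16S))\big).$$
*Then, with probability at least $2/3$, the feasible set of (1) contains every $h\in\mathcal H$ with $\mathrm{EO}(h)\le\epsilon$ and none with $\mathrm{EO}(h)\ge\epsilon+\gamma$.*

The statistic splits a batch into $O(T)$ blocks and tests one gap on each block. It then combines the outcomes through a polynomial built from the same extremal function that gives the lower bound.

Solving the two bounds for $\gamma$ gives the balance between $S$ and $B$.

**Corollary 1.** *If $B\to\infty$ and $\log B=o(S^2)$, the infimum of the achievable slacks is*
$$S^{-1/2}\exp\Big(-(1+o(1))\sqrt{\tfrac{\pi^3}{16G}\log B}\Big).$$

Theorem 1 also shows that slack $O((SB)^{-1/2})$ forces $B=O(1)$, since it implies $T\ge\frac12\log B-O(1)$. A single average over disjoint batches can therefore reach full-sample precision only if each batch holds a constant fraction of the data.

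## 5 Comparative Results

We now place the optimum between two simpler designs.

**Theorem 3.** *(i) For every $S$, $B$ and $\tau$, any slack of FNNC's statistic is at least $c/\sqrt S$. (ii) For $S,B\ge C$, there are two constraints of the form (1) whose conjunction has slack $C/\sqrt{SB}$.*

The proof is in Appendix C. In the regime of Corollary 1, the three designs compare as follows.

| Constraint | Multipliers | Slack |
|---|---|---|
| FNNC's statistic | 1 | $\Omega(S^{-1/2})$ |
| Best possible statistic | 1 | $S^{-1/2}\exp(-(1.454\ldots+o(1))\sqrt{\log B})$ |
| One statistic per gap | 2 | $O(S^{-1/2}B^{-1/2})$ |

## 6 Discussion and Conclusion

Changing the statistic can improve FNNC's slack by an unbounded factor, but the slack cannot reach $S^{-1/2}B^{-\alpha}$ for any fixed $\alpha>0$ as $B$ grows. A second multiplier removes the obstruction. The practical lesson is to average the two gaps separately.

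Our results describe the feasible set of (1), and say nothing about whether gradient descent solves that program. They count independent batches, as FNNC's generalization bounds do, so they do not bound the number of distinct samples when batches overlap. They are also asymptotic: $2\kappa T^2$ exceeds the two-multiplier exponent $2T$ only for $T>1/\kappa\approx4.2$. The sharp exponent for corners formed by more than two constraints remains open.

# Appendices

## A Proof for Theorem 1

For a nonzero polynomial $F(x_1,x_2)$, its *amoeba* is the set of points $(\log|x_1|,\log|x_2|)$ with $x\in(\mathbb C\setminus\{0\})^2$ and $F(x)=0$. Its *Ronkin function* is
$$N_F(w)=\frac1{4\pi^2}\int_{[0,2\pi]^2}\log\big|F(e^{w_1+\mathrm i\alpha_1},e^{w_2+\mathrm i\alpha_2})\big|\,d\alpha .$$
The Monge–Ampère measure $\mathrm MV$ of a convex function $V$ assigns to a Borel set the area of its subgradient image. For smooth $V$ it has density $\det\nabla^2V$. We use three published results.

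**Lemma 1.**

(a) [Passare and Rullgård, 2004; see Mikhalkin and Rullgård, 2001, Corollary 2] *$N_F$ is finite and convex, and $\mathrm MN_F$ is at least $\pi^{-2}$ times Lebesgue measure on the amoeba.*

(b) [Comparison principle; Gutiérrez, 2001, Section 1.4] *Let $U,V$ be continuous and convex on a closed square, with $\mathrm MV\ge\mathrm MU$ in its interior. Then $U-V$ attains its minimum on the boundary.*

(c) [Esseen, 1968] *Let $R_1,\dots,R_B,R'$ be i.i.d. real random variables. Then $\sum_lR_l$ lies in any given interval of length one with probability at most $C_E\big(B\,\mathbb E\min\{1,(R_1-R')^2\}\big)^{-1/2}$, where $C_E\ge1$ is absolute.*

### Bounds for polynomials at a corner

**Lemma 2.** *There is a continuous convex function $U$ on $[-1,1]^2$ with $U(0)=0$ and $U=\kappa$ on the boundary. In the interior it is smooth, with positive definite Hessian of determinant $\pi^{-2}$. Its partial derivatives are nonnegative on $[0,1)^2$.*

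*Proof.* On $(-\pi/2,\pi/2)^2$, consider the vector field
$$\big(\operatorname{arsinh}(\tan\alpha\cos\beta),\ \operatorname{arsinh}(\tan\beta\cos\alpha)\big).$$
Its Jacobian is
$$\frac1{\sqrt{1-\sin^2\alpha\sin^2\beta}}\begin{pmatrix}\cos\beta/\cos\alpha&-\sin\alpha\sin\beta\\-\sin\alpha\sin\beta&\cos\alpha/\cos\beta\end{pmatrix},$$
which is symmetric and positive definite, with determinant $1$. Hence the field is the gradient of the convex function
$$\varphi(\alpha,\beta)=\int_0^\alpha\operatorname{arsinh}(\tan t)\,dt+\int_0^\beta\operatorname{arsinh}(\cos\alpha\tan t)\,dt .$$
The symmetries of the field show that $\varphi$ is even in each variable and invariant under swapping them. It extends continuously to the closed square by dominated convergence. Substituting $\sinh v=\tan t$ gives
$$\varphi(\pi/2,\beta)=\int_0^\infty\frac{v\,dv}{\cosh v}=2G .$$
Take $U(w)=4\pi^{-3}\varphi(\pi w/2)$. ∎

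**Lemma 3.** *Let $L>0$. Suppose a real polynomial $F$ is negative on $[-1,-e^{-L}]^2$ and positive on the mirror images of this square in the other three quadrants. Then*
$$|F(0)|\le e^{-\kappa L^2}\max_{x\in\mathbb C^2,\ |x_1|=|x_2|=1}|F(x)| .$$

*Proof.* We first show that the amoeba contains $[-L,0]^2$. Suppose $F$ has no zero on a torus with radii $r_1,r_2\in[e^{-L},1]$. Let $n\in\mathbb Z^2$ be its winding numbers there. Then
$$F(r_1e^{\mathrm i\alpha_1},r_2e^{\mathrm i\alpha_2})=e^{\mathrm in\cdot\alpha+\Lambda(\alpha)},$$
where $\Lambda$ is continuous and $2\pi$-periodic. Since $F(r_1,r_2)>0$, we may take $\Lambda(0)$ real.

The coefficients of $F$ are real, so uniqueness of continuous logarithms gives $\Lambda(-\alpha)=\overline{\Lambda(\alpha)}$. Thus $\Lambda$ is real on $\{0,\pi\}^2$. The four numbers $F(\pm r_1,\pm r_2)$ then have signs $1,(-1)^{n_1},(-1)^{n_2},(-1)^{n_1+n_2}$. Their product is positive, contrary to the hypothesis.

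By Jensen's formula, $N_F$ is nondecreasing in each variable and is at least $\log|F(0)|$. Hence
$$V(w)=L^{-2}N_F(L|w_1|-L,\ L|w_2|-L)$$
is convex on $[-1,1]^2$ and is at most $L^{-2}N_F(0)$. Lemma 1(a), applied in each open quadrant, gives $\mathrm MV\ge\mathrm MU$, since $\mathrm MU$ puts no mass on the axes. Lemma 1(b) now gives
$$-V(0)\ge\kappa-L^{-2}N_F(0).$$
Therefore $\log|F(0)|\le N_F(-L,-L)\le N_F(0)-\kappa L^2$, and the claim follows. ∎

### The hard distributions

Let $X\in\{0,1\}$ and $h(X)=1/4+X/2$. For $u\in[-1,1]^2$, choose $\Delta_0,\Delta_1$ so that
$$D_j=\epsilon\,(1+u_j/\sqrt S),\qquad j=1,2 .$$
Let $X$ be Bernoulli$(1/2)$ in the cells with $A=0$, and Bernoulli$(1/2+2\Delta_y)$ in the cell $(1,y)$. Then
$$\mathrm{EO}(h)=\epsilon+\epsilon\max(u_1,u_2)/\sqrt S .$$
Call $u$ *fair* if $\max(u_1,u_2)\le0$, and *unfair* if $\max(u_1,u_2)\ge e^{-T}/\epsilon$. These are the two cases of Definition 3.

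Write $P_u$ for the law of a batch, $\ell_u=dP_u/dP_0$, and $|u|=\max_j|u_j|$. We have
$$\ell_u=\prod_{i=1}^S\big(1+\lambda_i(u)\zeta_i\big),\qquad\zeta_i=\frac{X_i-\beta_i}{\beta_i(1-\beta_i)}.\tag{2}$$
Here $\beta_i=\mathbb E_0X_i\in[1/4,3/4]$, and $\lambda_i(u)=\mathbb E_uX_i-\beta_i$ is linear with $|\lambda_i(u)|\le|u|/(4\sqrt S)$. Formula (2) and this bound extend to complex $u$. All norms below are taken under $P_0$.

**Lemma 4.** *For $q\ge2$ and $u\in\mathbb C^2$, we have $\|\ell_u\|_q\le e^{q|u|^2}$. If $|u|\le q^{-1/2}$, then $\|\ell_u-1\|_q\le4\sqrt q\,|u|$.*

*Proof.* The $\zeta_i$ are independent, centered and bounded by $4$ in absolute value. Also $|1+\lambda\zeta_i|\le\exp(\zeta_i\operatorname{Re}\lambda+8|\lambda|^2)$. Hoeffding's lemma gives $\mathbb E_0|1+\lambda\zeta_i|^q\le e^{16q^2|\lambda|^2}$. Multiplying over $i$ proves the first claim.

For $u\neq0$, the $L_q$-valued polynomial $t\mapsto\ell_{tu}-1$ vanishes at $0$. Its norm is at most $e+1<4$ for $|t|\le1/(\sqrt q|u|)$. The Schwarz lemma, applied to each linear functional of norm one, proves the second claim. ∎

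### Reduction to expectations

For a heavy-tailed $g$, the mean need not determine whether the constraint holds. The next lemma finds a truncation whose mean does.

**Lemma 5.** *There are absolute constants $K\ge1$ and $c_0\in(0,1)$ with the following property. Suppose (1) has slack $\gamma$, and $r=c_0/\sqrt{2+\log B}$ satisfies $r\ge e^{-T}/\epsilon$. Then some statistic $f$ has $\mathbb E_0f^2\le2K/B$ and*
$$\mathbb E_{u'}f-\mathbb E_uf\ge1/B$$
*for all fair $u$ and unfair $u'$ in $[-r,r]^2$.*

*Proof.* Put $K=144C_E^2$ and $q=2+\log B$. Consider any $f$ with $|f|\le1$ and $\mathbb E_0f^2\le2K/B$. For $|u|\le r$, Hölder's inequality and Lemma 4 give
$$B\,\mathbb E_0[|\ell_u-1|f^2]\le4c_0B(2K/B)^{1-1/q}\le8eKc_0=0.01,$$
where the last equality defines $c_0$. Couple $Z\sim P_0$ and $Z'\sim P_u$ maximally. On the event $Z\neq Z'$, their densities are $(1-\ell_u)_+$ and $(\ell_u-1)_+$. Hence
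$$B\,\mathbb E\big[(f(Z)^2+f(Z')^2)\mathbf 1\{Z\ne Z'\}\big]\le0.01 .\tag{3}$$

Use this coupling independently for the $B$ batches, and let $W_u$ be the sum of $g$ over batches drawn from $P_u$. The constraint reads $W_u\le t$ for some $t$. We may shift $g$ or scale it by a positive number if we adjust $t$.

Shift $g$ to have median zero under $P_0$, and let $g'$ be an independent copy. Then
$$P_0(|g|>a)\le2\Pr(|g-g'|>a)\qquad\text{for all }a\ge0 .\tag{4}$$

Suppose $B\Pr(g\ne g')\le K$. By (4), we may apply (3) to $f=\mathbf 1\{g\ne0\}$. It shows that $W_u=W_0$ with probability at least $0.99$. This contradicts Definition 3, because $0$ is fair and $(r,r)$ is unfair.

Thus $B\Pr(g\ne g')>K$. By continuity, we can scale $g$ so that $B\,\mathbb E\min\{1,(g-g')^2\}=K$. By Lemma 1(c), $W_0$ lies in any interval of length at most $3$ with probability at most $1/4$.

Let $f$ be $g$ clipped to $[-1,1]$. By (4), $\mathbb E_0f^2\le2K/B$. By (3), with probability at least $0.99$ no clipping occurs in any coupled pair with $Z\ne Z'$. On this event, $W_u-W_0$ equals the sum of $f(Z')-f(Z)$ over the pairs. That sum has mean $d_u=B(\mathbb E_uf-\mathbb E_0f)$ and, again by (3), variance at most $0.02$. Chebyshev's inequality gives
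$$\Pr(|W_u-W_0-d_u|>1)\le0.03 .$$

For fair $u$ and unfair $u'$, Definition 3 therefore implies
$$\Pr(t-d_{u'}-1<W_0\le t-d_u+1)\ge\tfrac13-0.06>\tfrac14 .$$
This interval must have length greater than $3$, so $d_{u'}-d_u>1$. ∎

*Proof of Theorem 1.* By enlarging $C$, we may assume that $T$ is large. Since $2\kappa<1$, we may also assume $\log B\le T^2$. Then
$$L:=T+\log(\epsilon r)\ge T-\log T-C>0,$$
so Lemma 5 applies. Define the real polynomial
$$F(x)=\mathbb E_0[f\ell_{rx}]-\max_{u\in[-r,0]^2}\mathbb E_uf-\frac1{2B}.$$
It is at most $-1/(2B)$ on $[-1,0]^2$. It is positive at every point of $[-1,1]^2$ with $\max(x_1,x_2)\ge e^{-L}$. By Cauchy–Schwarz and Lemma 4, $|F(x)|\le C/\sqrt B$ for all complex $x$ with $|x|\le1$. Lemma 3 gives
$$\frac1{2B}\le\frac C{\sqrt B}\,e^{-\kappa L^2}.$$
Hence $\log B\ge2\kappa L^2-C\ge2\kappa T^2-CT\log T$. ∎

## B Proof for Theorem 2

### Construction of the polynomial

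For a positive definite $2\times2$ matrix $H$, a point $p\in\mathbb R^2$ and signs $\sigma\in\{\pm1\}^2$, define
$$\Theta_\sigma(H,p)=\sum_{k\in\mathbb Z^2}(-1)^{k_1k_2}\sigma_1^{k_1}\sigma_2^{k_2}\exp\big(-\tfrac12(k-p)^\top H^{-1}(k-p)\big).$$

**Lemma 6.** *If $\det H>\pi^{-2}$, then $\Theta_\sigma(H,p)$ is negative for $\sigma=(-1,-1)$ and positive for the other three choices of $\sigma$.*

*Proof.* Write $\Theta=\Theta_{(1,1)}$. Shifting the summation index shows that $\Theta_{(-1,1)}$, $\Theta_{(1,-1)}$ and $-\Theta_{(-1,-1)}$ are translates of $\Theta$ in $p$. It therefore suffices to prove $\Theta>0$.

First consider $H_0$ with determinant exactly $\pi^{-2}$, and write
$$v^\top H_0^{-1}v=a(v_1+bv_2)^2+(\pi^2/a)v_2^2 .$$
With $m=p_1-b(k_2-p_2)$, Poisson summation gives
$$\sum_{k_1}(-1)^{k_1k_2}e^{-a(k_1-m)^2/2}=\sqrt{\frac{2\pi}a}\sum_{n\in\mathbb Z}e^{-\pi^2(k_2-2n)^2/(2a)+\pi\mathrm i(k_2-2n)m}.$$
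Substitute $t=n-p_2/2$ and $t'=k_2-n-p_2/2$, so that $k_2-p_2=t+t'$ and $k_2-2n=t'-t$. The double sum factors, and
$$\Theta(H_0,p)=\sqrt{\frac{2\pi}a}\ \Big|\sum_{t\in\mathbb Z-p_2/2}e^{-\pi^2t^2/a+\pi\mathrm i(p_1t-bt^2)}\Big|^2\ge0 .$$
This is not identically zero, by uniqueness of Fourier coefficients in $p_1$.

For general $H$, take $H_0=\lambda H$ with $\lambda\in(0,1)$ and $\det H_0=\pi^{-2}$. Then $\Theta(H,\cdot)$ is a positive multiple of the convolution of $\Theta(H_0,\cdot)$ with the Gaussian density of covariance $(1-\lambda)H$. Hence it is strictly positive. ∎

**Lemma 7.** *For every $\eta>0$ and all sufficiently large $L$, there is a real polynomial $F$ of degree $O_\eta(L)$, whose coefficients have absolute sum at most $1$, such that*
$$F\ge0\ \text{ on }[-1,1]^2\setminus[-1,0)^2,\qquad F\le-e^{-(\kappa+\eta)L^2}\ \text{ on }[-1,-e^{-L}]^2 .$$

*Proof.* Constants in this proof depend on $\eta$. Let
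$$\Phi(w)=t^{-3}U(tw)+(1-t)(w_1+w_2),$$
with $t<1$ so close to $1$ that $\Phi(1,1)\le\kappa+\eta/2$. By Lemma 2, there is $\omega>0$ such that $\Phi$ is smooth near $Q=[-3\omega,1+\omega]^2$ and has positive partial derivatives on $Q$. Its Hessian is positive definite, with determinant $t^{-2}\pi^{-2}>\pi^{-2}$. In particular, $\nabla\Phi$ is a bi-Lipschitz diffeomorphism of $Q$ onto its image.

*Main term.* Let $I=\mathbb Z^2\cap L\nabla\Phi(Q)$. The coordinates of each $k\in I$ lie between $cL$ and $CL$. Define $w^k\in Q$ by $\nabla\Phi(w^k)=k/L$, write $x^k=x_1^{k_1}x_2^{k_2}$, and set
$$a_k=\exp\big(L^2\Phi(w^k)-L\,k\cdot w^k\big),\qquad F_0(x)=\sum_{k\in I}(-1)^{k_1k_2}a_kx^k .$$

Let $x_j=\sigma_je^{Lw_j}$ with $w\in[-2\omega,1]^2$. Put $p=L\nabla\Phi(w)$ and $H=\nabla^2\Phi(w)$. Then $a_k|x^k|=e^{L^2\Phi(w)-E_k}$, where strong convexity gives
$$E_k=L^2\big[\Phi(w)-\Phi(w^k)-\nabla\Phi(w^k)\cdot(w-w^k)\big]\ge c\|k-p\|^2 .\tag{5}$$
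In particular,
$$\sum_{k\in I}a_k|x^k|\le Ce^{L^2\Phi(w)}.\tag{6}$$

The point $w$ stays in a compact subset of the interior of $Q$. So, for large $L$, all lattice points within any fixed distance of $p$ belong to $I$. For these points, Taylor's theorem gives
$$E_k=\tfrac12(k-p)^\top H^{-1}(k-p)+o(1),$$
uniformly in $w$. Inequality (5) controls the remaining terms. Hence, uniformly in $w$,
$$F_0(x)=e^{L^2\Phi(w)}\big(\Theta_\sigma(H,p)+o(1)\big).\tag{7}$$
The function $\Theta_\sigma$ is continuous, it is $2$-periodic in each coordinate of $p$, and $H$ ranges over a compact set. By Lemma 6, it has the required sign and is bounded away from zero.

*Correction near the axes.* Let $\bar k$ be $k$ with each coordinate rounded down to an even integer. Fix an even integer $M\ge2/\omega$, and put
$$F_1(x)=e^{-M\omega L}\,(x_1^{-M}+x_2^{-M})\sum_{k\in I}a_kx^{\bar k}.$$
For large $L$, this is a polynomial with positive coefficients and even exponents, so $F_1\ge0$.

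Suppose $x\in[-e^L,e^L]^2$ and $\min_j|x_j|\le e^{-2\omega L}$. Since $|x^k|\le e^{2L}x^{\bar k}$, we have
$$F_1(x)\ge e^{M\omega L-2L}\sum_ka_k|x^k|\ge|F_0(x)| .$$
Together with (7), this proves $F_0+F_1\ge0$ at every point of $[-e^L,e^L]^2$ with $\max(x_1,x_2)\ge0$.

If $1\le|x_1|,|x_2|\le e^L$, then (6) gives $F_1(x)\le Ce^{-2L}e^{L^2\Phi(w)}$. By (7), on $[-e^L,-1]^2$ we therefore have
$$F_0+F_1\le-ce^{L^2\Phi(w)}\le-c .$$

*Normalization.* Apply the same two upper bounds at $x=(e^L,e^L)$. They show that the coefficients of $x\mapsto(F_0+F_1)(e^Lx)$ have absolute sum at most $Ce^{(\kappa+\eta/2)L^2}$. Dividing by this quantity proves the lemma. ∎

### Testing one gap

A *block of length $b$* consists of $b$ quadruples, each containing one sample from every cell.

**Lemma 8.** *Let $b\ge C$, $0<\gamma\le b^{-1/2}$ and $j\in\{1,2\}$. There is a statistic $\xi_j\in[-1,1]$ of a block, affine in each prediction, such that*
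$$|D_j|\le\epsilon\ \Rightarrow\ \mathbb E\xi_j\le-c\gamma\sqrt b,\qquad\quad|D_j|\ge\epsilon+\gamma\ \Rightarrow\ \mathbb E\xi_j\ge0 .$$

*Proof.* Each quadruple gives an unbiased linear estimate $\hat D_j\in[-2,2]$. Independently for each quadruple, draw a bit with success probability $1/2+\hat D_j/4$. The number $J$ of successes is Binomial$(b,\beta)$, where $\beta=1/2+D_j/4$.

Let $\beta_0=1/2+\epsilon/4$ and $m=\lceil b\beta_0\rceil$. Let $\psi(\beta)$ be the probability of the event $\mathcal E=\{J\ge m\text{ or }J\le b-m\}$. It is symmetric about $1/2$, and
$$\psi'(\beta)=b\binom{b-1}{m-1}\beta^{m-1}(1-\beta)^{b-m}\Big[1-\Big(\frac{1-\beta}\beta\Big)^{2m-b-1}\Big].$$
This is nonnegative for $\beta\ge1/2$. For $\beta\in[\beta_0,\beta_0+1/(4\sqrt b)]$ and large $b$, the bracket is at least $1/2$. On the same interval, the factor before it is at least $c\sqrt b$ by Stirling's formula. Thus
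$$\xi_j=\Pr(\mathcal E\mid\text{predictions})-\psi(\beta_0+\gamma/4)$$
has all the stated properties. ∎

*Proof of Theorem 2.* Apply Lemma 7 with $\eta/2$ and $L=T+\log T$, obtaining $F(x)=\sum_kc_kx^k$ of degree $n=O_\eta(T)$. Take $2n$ disjoint blocks of length $b=\lfloor s/(2n)\rfloor$ from the batch. If $C_0$ is large enough, Lemma 8 applies, and
$$c\gamma\sqrt b\ge c'e^{-T}/\sqrt n\ge e^{-L}.$$

Compute $\xi_1$ on the first $n$ blocks and $\xi_2$ on the other $n$. Call the results $\xi_{j,1},\dots,\xi_{j,n}$, and define
$$g=\sum_kc_k\prod_{i\le k_1}\xi_{1,i}\prod_{i\le k_2}\xi_{2,i}.$$
Then $|g|\le1$, and $g$ is affine in each prediction. Independence of the blocks gives $\mathbb Eg=F(\mathbb E\xi_1,\mathbb E\xi_2)$.

If $\mathrm{EO}(h)\le\epsilon$, both arguments are at most $-e^{-L}$, so $\mathbb Eg\le-e^{-(\kappa+\eta/2)L^2}\le-\delta$. If $\mathrm{EO}(h)\ge\epsilon+\gamma$, one argument is nonnegative, so $\mathbb Eg\ge0$. By Hoeffding's inequality, each error probability is at most $e^{-B\delta^2/8}$, which is below $1/3$ for $B\ge9\delta^{-2}$.

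For the uniform statement, note that $g$ is $2S$-Lipschitz in the sup norm. Replacing $h$ by a nearest element of a $\delta/(16S)$-cover changes the batch average and its mean by at most $\delta/8$ each. With probability at least $1-2\mathcal N_\infty e^{-B\delta^2/32}\ge2/3$, every element of the cover has deviation less than $\delta/4$. Every $h\in\mathcal H$ then has deviation less than $\delta/2$, as required. ∎

## C Proof for Theorem 3

*(i)* FNNC's statistic is $g=\max(|\bar D_1|,|\bar D_2|)$, where $\bar D_j$ is the batch estimate of $D_j$. We may assume $\gamma\le S^{-1/2}$. Consider predictions that are constant on each cell and have violation $\epsilon+\gamma$. They give $g=\epsilon+\gamma$ surely, so slack $\gamma$ requires $\tau<\epsilon+\gamma$.

Under the fair distribution $P_0$ of Appendix A,
$$\mathbb E_0g\ge\mathbb E_0\max(\bar D_1,\bar D_2)=\epsilon+\tfrac12\mathbb E_0|\bar D_1-\bar D_2|\ge\epsilon+c/\sqrt S .$$
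The last step follows from Hölder's inequality, since $\bar D_1-\bar D_2$ has second moment at least $c/S$ and fourth moment at most $C/S^2$.

Also $\operatorname{Var}_0g\le\mathbb E_0(g-\epsilon)^2\le C/S$. For $B$ above a constant $B_0$, Chebyshev's inequality shows that the average exceeds $\epsilon+c/(2\sqrt S)$ with probability greater than $1/2$. This forces $\gamma\ge c/(2\sqrt S)$. For $B\le B_0$, Theorem 1 bounds $T$ by a constant, which gives the same conclusion with a smaller $c$.

*(ii)* Let $\gamma=C_1/\sqrt{SB}$ and $B\ge C_1^2$. Apply Lemma 8 with $b=s$, and constrain the averages of $\xi_1$ and $\xi_2$ separately to be at most $-c\gamma\sqrt s/2$. When $|D_j|\le\epsilon$ or $|D_j|\ge\epsilon+\gamma$, the $j$-th constraint errs with probability at most $\exp(-c^2C_1^2/32)$. This is below $1/6$ for large $C_1$, and a union bound finishes the proof. ∎

## D Unstratified and Multi-group Cases

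a. *Unstratified batches.* Suppose a batch consists of $S$ i.i.d. samples, the four cell probabilities are fixed with minimum $\pi_*>0$, and the statistic sees the cell of each sample.

Theorem 1 is unchanged. The law of the cells does not depend on $u$, and the moment bound in Lemma 4 holds conditionally on them.

For Theorem 2, let $s'=\lfloor\pi_*S/2\rfloor$. Apply the stratified statistic to the first $s'$ samples of each cell, and output $0$ if some cell has fewer. For large $S$, this multiplies the mean by a probability of at least $1/2$, and it changes $T$ by $O(1)$. Both losses are absorbed by $\eta$, with $C_0$ now depending on $\pi_*$ as well.

b. *Demographic Parity for $m\ge3$ groups.* Suppose each batch has $S/m$ samples from each of $m$ equally likely groups, with mean predictions $\mu_j$. The population form of FNNC's multi-group measure is
$$\sum_{j=1}^m\Big|\mu_j-\frac1{m-1}\sum_{i\ne j}\mu_i\Big| .$$
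Keep the classifier and the numbers $D_j=\epsilon(1+u_j/\sqrt S)$ of Appendix A, and take
$$(\mu_j-\tfrac12)_{j\le m}=\frac{m-1}{2m}\,(D_1,\,-D_2,\,D_2-D_1,\,0,\dots,0).$$
The measure then equals $\frac12(D_1+D_2+|D_1-D_2|)=\max(D_1,D_2)$. The likelihood ratio has the form (2), with the same bounds on $\beta_i$ and $\lambda_i$. Hence Theorem 1 holds for this measure as well, with constants independent of $m$.
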